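# Double Expansion with a Background Separator: Guarantees Independent of the Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gorelick, Li and Veksler introduced double expansion for segmentation energies in which different objects must be separated by background. For the energy without shape terms, they proved that a local minimum is within a factor $k$ of the optimum, where $k$ is the number of object labels in an optimal solution. We remove the dependence on $k$ for the same energy, with arbitrary nonnegative costs. We compute in polynomial time a set of pixels to be labeled as background, and run double expansion on the other pixels. Every local minimum then gives a labeling within a factor **20** of the optimum for the 4-neighborhood and for any planar neighborhood graph. The factor is **41** for the 8-neighborhood and $3+3\ln(n+1)$ for any neighborhood graph on $n$ pixels. We also show that the factor $k$ is tight for plain double expansion, and that the 8-neighborhood admits no polynomial-time approximation scheme unless P = NP.

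## 1 Introduction

Multilabel segmentation is often posed as minimization of a pairwise energy. For the Potts model, the expansion algorithm [4] and linear programming [14] both achieve a factor of two for any number of labels. These bounds do not apply when some pairs of labels are forbidden at neighboring pixels. Gorelick, Li and Veksler [10] forbid contact between different objects. Their double expansion move lets one object and the background grow together, and their Theorem 3.1 gives the factor $k$ when shape terms are omitted.

We show that, for that energy on two-dimensional images, one preprocessing step gives an absolute constant. A linear relaxation defines distances between pixels. We cut the image into pieces that are small in these distances, using a background separator whose cost is charged to the relaxation. Within a piece, the relaxation yields a random double expansion that overwrites every pixel with constant probability at low cost. Hence a piece has no bad local minima.

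The other approximation factors we know for this type of constraint also grow with the number $m$ of object labels. With zero boundary weights, the problem is minimum cost homomorphism to a reflexive star, for which Hell et al. [12] give the factor $m+1$. A further special case is hypergraph labeling with color lists [5]. For it, Mirzakhani and Vondrák [19] give the factor $m-1$ and a matching Unique Games lower bound. The planar approximation schemes of Mezei, Wrochna and Živný [18] concern fixed cost functions that satisfy a diagonalisability condition. In our setting the labels and all costs are part of the input.

Our proof builds on several known ideas. Low-diameter decomposition followed by propagation from a center was used for unique games in [1, 11], and conditioning a lifted relaxation is standard [3, 20]. We use region growing [9] and the chopping method of Klein, Plotkin and Rao [13], with vertices treated as intervals as in [15]. The fact that two rounds suffice in the plane is closely related to the annulus argument of Fujiwara and Papasoglu [8]. Decompositions of string graphs, which include 8-neighborhood grids, are studied in [6, 7]. We prove the version we need directly, since it must control the boundary cost of the separator with explicit constants.

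## 2 Energy

Let $G=(\mathcal P,\mathcal N)$ be an undirected neighborhood graph on $n$ pixels. Let $\mathcal L=\{0,1,\dots,m\}$, where $0$ is the background. The energy $f=f^a+f^r$ of [10] is

$$
f(\mathbf x)=\sum_{p\in\mathcal P}u_p(x_p)+\sum_{pq\in\mathcal N}v_{pq}(x_p,x_q),\qquad
v_{pq}(i,j)=\begin{cases}0& i=j,\\ w_{pq}&\text{exactly one of } i,j \text{ is }0,\\ \infty&\text{otherwise.}\end{cases}\tag{1}
$$

All $u_p(i)$ and $w_{pq}$ are finite and nonnegative, and they are otherwise arbitrary. For statements about running time we scale them to integers. User scribbles can be modeled by large unary costs. In the *8-neighborhood* case, $\mathcal P\subset\mathbb Z^2$ and $\mathcal N$ contains all horizontally, vertically and diagonally adjacent pairs.

A labeling is *feasible* if its energy is finite, and $\mathbf x^*$ denotes a global minimum. For $A\subseteq\mathcal P$, let $f_A$ be the sum of the terms of (1) that involve only pixels of $A$.

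### 2.1 Separator Cost

For $D\subseteq W\subseteq\mathcal P$, define

$$
g_W(D)=\sum_{p\in D}u_p(0)+\sum_{pq\in\mathcal N:\ p\in D,\ q\in W\setminus D}w_{pq},
$$

and write $g=g_{\mathcal P}$. If $\mathbf x$ is $0$ on $B$, then

$$
f(\mathbf x)\le g(B)+f_{\mathcal P\setminus B}(\mathbf x).\tag{2}
$$

### 2.2 Relaxation

For each set $J$ of at most three pixels, take a probability distribution on the labelings of $J$ with finite $f_J$. Require these distributions to have the same marginals on common subsets. This is a Sherali–Adams relaxation [20] of polynomial size. We write $X_p$ for the random label of $p$, and we only use probabilities involving at most three pixels.

Fix a solution that minimizes

$$
\Lambda=\sum_p \mathbb E\,u_p(X_p)+\sum_{pq\in\mathcal N}w_{pq}\Pr[X_p\ne X_q].
$$

Then $\Lambda\le f(\mathbf x^*)$. Define $\Lambda_A$ from $\Lambda$ as $f_A$ was defined from $f$.

Give each pixel a radius and each edge a length:

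$$
a_p=\tfrac12\Pr[X_p=0],\qquad \ell_{pq}=\tfrac12\Pr[X_p\ne X_q].
$$

Neighbors disagree only when exactly one of them is background. Therefore

$$
|a_p-a_q|\le \ell_{pq}\le a_p+a_q\qquad(pq\in\mathcal N).\tag{3}
$$

For a subgraph $H$ of $G$, let $d_H$ be its shortest-path distance under $\ell$. The *span* of two of its vertices is $s_H(p,q)=d_H(p,q)+a_p+a_q$. Note that $s_G\le s_H$.

## 3 Optimization

**Optimization with Double Expansion:** In a double $\alpha$-expansion, each pixel takes label $\alpha$, takes label $0$, or keeps its label. An optimal move is found by a graph cut [10]. Below, a *local minimum* is a labeling that no double expansion improves. It is feasible, because the all-background labeling is always a move.

The move can fail when many objects need the same piece of background. Take a grid with two rows and $2k-1$ columns, with either neighborhood system. Let $k\ge2$, $m=k+1$ and $0<\eta<1/2$, and let $M$ be large.

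- The edges within the lower row have weight $M$. All other edges have positive weights with sum $\eta$.
- Each lower pixel has cost $0$ for label $k+1$ and cost $(1+\eta)/(2k-1)$ for background.
- The upper pixel in column $2i-1$ has cost $0$ for label $i$ and cost $1$ for label $k+1$.
- The upper pixels in even columns have cost $0$ for background.
- All other unary costs are $M$.

Let $\hat{\mathbf x}$ use label $k+1$ wherever its cost is below $M$, and $0$ elsewhere. Then $k\le f(\hat{\mathbf x})\le k+\eta$. Any different labeling of energy below $M$ makes the whole lower row background. A single move can also relabel at most one upper pixel without paying $M$, so it has energy at least $(1+\eta)+(k-1)$. Thus $\hat{\mathbf x}$ is a local minimum. The optimum uses the labels $1,\dots,k$ and has energy at most $1+2\eta$. As $\eta\to0$ the ratio tends to $k$, so no analysis of plain double expansion can improve the factor in [10].

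**Optimization with a Separator:** We choose some background in advance.

1. Solve the relaxation of Sec. 2.2.
2. Compute a separator $B$. On image grids, $B$ consists of pixels lying across regularly spaced level sets of distance functions (Sec. A.2–A.4). On other graphs it comes from region growing (Sec. A.5).
3. Label $B$ as background and run double expansion on $f_{\mathcal P\setminus B}$, with any initialization and any label order.

**Theorem 3.1** *Consider energy (1) with nonnegative costs and any number of labels. Let*

$$
C=\begin{cases}20&\text{if } G \text{ is planar, in particular for the 4-neighborhood,}\\ 41&\text{for the 8-neighborhood,}\\ 3+3\ln(n+1)&\text{for arbitrary } G.\end{cases}
$$

*A set $B\subseteq\mathcal P$ with the following property can be computed in deterministic polynomial time. If $\hat{\mathbf x}$ is $0$ on $B$ and its restriction to $\mathcal P\setminus B$ is a local minimum of $f_{\mathcal P\setminus B}$, then*

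$$
f(\hat{\mathbf x})\le C f(\mathbf x^*).
$$

*Moreover, a labeling of energy at most $Cf(\mathbf x^*)$ can be found in deterministic polynomial time.*

For the 8-neighborhood, a constant is the best possible kind of guarantee.

**Theorem 3.2** *Unless P = NP, there is an $\varepsilon>0$ such that no polynomial-time algorithm approximates the minimum of (1) within $1+\varepsilon$ for the 8-neighborhood, even when $m=3$.*

Both theorems are proved in the supplementary material below.

## 4 Applications

**Segmentation:** After Step 3 one can release $B$ and continue double expansion on the full energy. The energy does not increase, and at convergence the bound of [10] also applies. For $k\ge1$ the result is within $\min\{k,20\}$ of the optimum for the 4-neighborhood, and within $\min\{k,41\}$ for the 8-neighborhood. This covers all contrast-sensitive weights. For three-dimensional volumes the factor is $\min\{k,\,3+3\ln(n+1)\}$.

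**Hypergraph labeling:** Here each vertex of a hypergraph has a nonempty list of allowed colors, and the goal is to minimize the number of non-monochromatic hyperedges. Let $G$ be the incidence graph, with zero weights. A vertex has cost $0$ for the colors in its list and a large cost for all other labels, including $0$. A hyperedge has cost $1$ for background and $0$ for every color.

This is an instance of (1) with the same optimum. Theorem 3.1 gives the factor $3+3\ln(n+1)$, where $n$ counts vertices and hyperedges, and the factor $20$ when the incidence graph is planar.

Conversely, this problem is Unique-Games-hard to approximate within $m-1-\varepsilon$ [19]. So the same hardness rules out an absolute constant for (1) on arbitrary neighborhood graphs.

## 5 Conclusions

A background separator reduces the guarantee of double expansion on two-dimensional images from the number of objects to an absolute constant. As in Theorem 3.1 of [10], the guarantee is for the energy without shape terms. The result is theoretical: the relaxation has $O(n^3m^3)$ variables, and we report no experiments. Natural next steps are to lower the constants and to find a separator without solving this linear program.

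## Supplementary Material

### A Proof of Theorem 3.1

#### A.1 Double Expansion on a Small Piece

**Lemma 1** *Let $A\subseteq\mathcal P$ and $R<1$. Suppose there are pixels $c_1,\dots,c_N\in\mathcal P$ such that every $p\in A$ has $s_G(c_j,p)\le R$ for some $j$. Put $\pi=(1-R)/N$. Then every feasible labeling $\mathbf x$ of $A$ has a double expansion $\mathbf x'$ with*

$$
f_A(\mathbf x')\le(1-\pi)f_A(\mathbf x)+\Lambda_A .
$$

*Proof.* Define a metric $\sigma$ on $\mathcal L$ by $\sigma(0,i)=\frac12$ and $\sigma(i,j)=1$ for distinct object labels $i,j$. Consistency on triples shows that $\mathbb E\,\sigma(X_p,X_q)$ satisfies the triangle inequality. It equals $\ell_{pq}$ on edges, so it is at most $d_G(p,q)$ for all $p,q$. Also

$$
[X_p\notin\{0,X_c\}]\le\sigma(X_c,X_p)+\tfrac12[X_c=0].
$$

Taking expectations gives

$$
\Pr[X_p\in\{0,X_c\}]\ge 1-s_G(c,p).\tag{4}
$$

Choose $c$ uniformly from $c_1,\dots,c_N$. Draw $\alpha$ from the distribution of $X_c$, and draw $\theta$ uniformly from $(0,1)$. Write $\Pr'$ for probability conditioned on $X_c=\alpha$, and put

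$$
y_p={\Pr}'[X_p=\alpha\ne0],\qquad y'_p={\Pr}'[X_p\in\{0,\alpha\}].
$$

Let $S=\{p\in A:y_p>\theta\}$ and $T=\{p\in A:y'_p>\theta\}$, so that $S\subseteq T$. Let $\mathbf x'$ be $\alpha$ on $S$, $0$ on $T\setminus S$, and $\mathbf x$ elsewhere. This is a double expansion. By (4), every $p\in A$ lies in $T$ with probability at least $\pi$.

For neighbors $p,q$, the event $X_p=\alpha\neq0$ forces $X_q\in\{0,\alpha\}$, so $y_p\le y'_q$. Thus every neighbor of $S$ in $A$ lies in $T$, and $\mathbf x'$ is feasible.

The terms of $f_A$ that involve no pixel of $T$ keep their old values. Their expected sum is at most $(1-\pi)f_A(\mathbf x)$. It remains to bound the other terms.

Fix $c$ and $\alpha$, and average over $\theta$. A pixel $p$ lies in $S$ with probability $y_p$ and in $T\setminus S$ with probability $\Pr'[X_p=0]$. Its contribution is therefore at most the conditional expectation of $u_p(X_p)$.

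An edge $pq$ that meets $T$ costs at most $w_{pq}$. It costs nothing unless exactly one of its ends lies in $S$ or exactly one lies in $T$. The probability of this is at most

$$
|y_p-y_q|+|y'_p-y'_q|\le {\Pr}'[X_p\ne X_q].
$$

Indeed, the first difference is at most the conditional probability that $\alpha\ne0$ and $\{X_p,X_q\}=\{0,\alpha\}$. The second is at most the conditional probability that exactly one of $X_p,X_q$ lies in $\{0,\alpha\}$. These events are disjoint, and both imply $X_p\neq X_q$.

Averaging over $\alpha$ and $c$ bounds these terms by $\Lambda_A$. Some outcome is at least as good as the expectation. ∎

#### A.2 Chops

Let $W\subseteq\mathcal P$, and let $\phi:W\to\mathbb R$ satisfy $|\phi(p)-\phi(q)|\le\ell_{pq}$ on the edges of $G[W]$. Assign to $p$ the interval

$$
I(p)=[I^-(p),I^+(p)]=[\phi(p)-a_p,\ \phi(p)+a_p].
$$

By (3), the intervals of neighbors intersect, and their symmetric difference has measure

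$$
|I(p)\,\triangle\, I(q)|\le 2\max\{|\phi(p)-\phi(q)|,\ |a_p-a_q|\}\le 2\ell_{pq}.\tag{5}
$$

A *chop* of width $\Delta$ and offset $\xi$ removes from $W$ the set $D$ of pixels whose intervals meet $\xi+\Delta\mathbb Z$. The intervals of any connected set of survivors lie in one open gap $(t,t+\Delta)$ with $t\in\xi+\Delta\mathbb Z$.

**Lemma 2** *An offset with $g_W(D)\le\Lambda/\Delta$ can be found in polynomial time.*

*Proof.* Take $\xi$ uniform in $[0,\Delta)$. Pixel $p$ is removed with probability at most $2a_p/\Delta$. By (5), exactly one end of $pq$ is removed with probability at most $2\ell_{pq}/\Delta$. Hence $\mathbb E\,g_W(D)\le\Lambda/\Delta$. The set $D$ changes at only $O(n)$ values of $\xi$, so we can try all possibilities. ∎

We always use such an offset. If $B$ is the union of the sets removed by successive chops, starting from $W=\mathcal P$, then $g(B)$ is at most the sum of their costs $g_W(D)$.

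Usually $\phi=d_H(r,\cdot)$ for a connected subgraph $H$ with a root $r$. In that case the following facts are immediate from (3) and the triangle inequality.

- **(S1)** Any point of $I(p)$ is within $s_H(p,q)$ of any point of $I(q)$.
- **(S2)** Along a shortest path toward $r$, both $I^-$ and $I^+$ are nonincreasing. If $q$ is at or after $p$ on this path, then $s_H(p,q)=I^+(p)-I^-(q)$.
- **(S3)** We have $s_H(p,q)\le s_H(p,z)+s_H(z,q)-2a_z$. If $y,y'$ are equal or adjacent in $H$, then $s_H(p,q)\le s_H(p,y)+s_H(y',q)$.

#### A.3 Cutting the Image into Bands

We treat the planar case and the 8-neighborhood together.

In the planar case, fix a plane drawing of $G$, and say that two vertices *touch* if they are equal.

For the 8-neighborhood, draw the edges as straight segments. Two edges cross only if they are the diagonals of a $2\times2$ block. Say that two vertices of a subgraph $H$ *touch* if they are equal or adjacent in $H$.

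We use these parameters:

| | chop widths | $h$ | $\delta$ | $\tau$ |
|---|---|---|---|---|
| planar | $1/9$ | $1/9$ | $1/9$ | $0$ |
| 8-neighborhood | $1/14$, then $1/11$ | $1/11+1/14$ | $1/14$ | $1/14$ |

**Lemma 3** *In polynomial time one can perform chops of the listed widths, leaving a set $W$, and construct disjoint connected subgraphs of $G$, called bands. The bands together contain all vertices and edges of $G[W]$. Each band $H$ has the following properties.*

1. *Every vertex $p$ of $H$ has $2a_p\le\delta$. If the drawings of two paths in $H$ meet, then a vertex of one touches a vertex of the other.*
2. *There is a point $o$ of the plane, and for each vertex $z$ of $H$ a curve $\gamma_z$ from $z$ to $o$, such that every path in $H$ meeting $\gamma_z$ has a vertex that touches some $y$ with $s_H(z,y)\le h$.*

*Proof. Planar case.* Choose a root in each component of $G$, and chop with width $1/9$ using the distance from the root. The bands are the components of $G[W]$. The intervals of a band $H$ lie in one gap $(t,t+1/9)$, and property 1 follows.

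Let $o$ be the root, and let $\gamma_z$ be a shortest path in $G$ from $z$ to $o$. By (S2), its vertices with $I^->t$ form an initial subpath. This subpath lies in $H$, and the later vertices do not. Each vertex $y$ of the subpath has $s_H(z,y)\le I^+(z)-I^-(y)<1/9$. A path in $H$ can meet $\gamma_z$ only if it contains such a vertex. This proves property 2.

*8-neighborhood.* First chop with $\phi\equiv0$ and width $\tau$. All survivors have $2a_p<\tau$. In each component $K$ of the graph they induce, choose a root $o$. Chop again with $\phi=d_K(o,\cdot)$, width $1/11$ and offset $\xi$.

For $t\in\xi+\frac1{11}\mathbb Z$, define

$$
U_t=\{p\in K:I^+(p)<t\},\qquad V_t=\{p\in K:t\le I^+(p)<t+\tfrac1{11}\}.
$$

By (S2), if $U_t$ is nonempty then it is connected and contains $o$. Let $G_t$ be $K[V_t]$ without the edges that cross an edge of $K[U_t]$. The bands are the components of the graphs $G_t$. They may include pixels removed by the second chop.

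Two observations will be used repeatedly. Horizontal and vertical edges are never crossed, so those with both ends in $V_t$ belong to $G_t$. Also, if an edge crosses an edge of $K[U_t]$, then both of its ends have a neighbor in $U_t$.

Adjacent pixels of $W$ have their intervals in a common gap $(t,t+\frac1{11})$. They lie in $V_t$ and have no neighbor in $U_t$, so their edge belongs to $G_t$. Thus the bands contain $G[W]$. If two edges of a band cross, the four sides of their block also belong to the band. This gives property 1.

Now let $z$ lie in a component $H$ of $G_t$. Follow a shortest path in $K$ from $z$ toward $o$. Stop at the first vertex $y_0$ that has a neighbor $q\in U_t$, or at $o$ if $U_t$ is empty. Call the traversed path $P$.

All vertices of $P$ lie in $V_t$. Each edge of $P$ has an end with no neighbor in $U_t$. Hence $P$ lies in $H$. For $y\in P$ we have $I^-(y)>t-\tau$, and so

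$$
s_H(z,y)\le I^+(z)-I^-(y)<\tfrac1{11}+\tau=h.
$$

Let $\gamma_z$ consist of $P$ followed, if $U_t\ne\emptyset$, by the edge $y_0q$ and a path in $K[U_t]$ from $q$ to $o$. No path of $H$ meets this last part. So a path of $H$ that meets $\gamma_z$ either contains a vertex of $P$, or contains a diagonal crossing an edge with an end $y\in P$. In the latter case, a side of the block joins $y$ to an end of that diagonal, and this side belongs to $H$. This proves property 2. ∎

#### A.4 Cutting the Bands into Small Pieces

We use the van Kampen–Flores theorem in the following form [17]: under any continuous map of $K_{3,3}$ to the plane, some two edges with no common endpoint have intersecting images.

**Lemma 4** *Let $H$ be a band with a root $r$, and use the intervals defined by $\phi=d_H(r,\cdot)$. Let $A$ be a connected set in $H$ whose intervals lie in $(t,t+\Delta)$. Then there are vertices $c_1,c_2$ of $H$ such that every $p\in A$ satisfies*

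$$
\min_{j}s_H(c_j,p)\le\Delta+3h+\delta+\tau .
$$

*Proof.* In both rows of the table, $\delta\le h$ and $\tau\le h$. If $y$ and $y'$ touch, then their intervals intersect, $d_H(y,y')\le\tau$, and every point of $I(y')$ is within $\tau$ of $I(y)$. In the planar case this holds because $y=y'$. For the 8-neighborhood it follows from (3) and $\delta=\tau$.

Put $b=t-h$. If $I^-(r)>b$, then (S2) gives $s_H(r,p)<\Delta+h$ on $A$, and we take $c_1=c_2=r$.

Otherwise, for each $p\in A$, fix a shortest path $P_p$ in $H$ from $p$ to $r$. Let $z_p$ be its first vertex with $I^-(z_p)\le b$. It is not $p$, and its interval meets that of its predecessor. Therefore

$$
b\in I(z_p)\subseteq[b-\delta,b+\delta].\tag{6}
$$

*Claim.* Let $L=2h+\delta+\tau$. For any $p_1,p_2,p_3\in A$, there are $i\ne j$ with $s_H(z_{p_i},z_{p_j})\le L$.

Write $z_i=z_{p_i}$ and $P_i=P_{p_i}$. Draw three curves from each $z_i$:

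- $\lambda_i$ goes back along $P_i$ to $p_i$, and then within $A$ to $p_1$;
- $\beta_i$ goes along $P_i$ to $r$;
- $\gamma_i=\gamma_{z_i}$ goes to $o$.

These nine curves define a continuous map of $K_{3,3}$. Hence two curves of different types and with different indices meet.

They cannot meet on a part drawn within $A$. By (S2) and (6), every vertex of $\beta_j$ has $I^+\le b+\delta\le t$. By (S1), every vertex $y$ with $s_H(z_j,y)\le h$ has $I^+(y)\le b+h=t$. None of these vertices touches a vertex of $A$, so Lemma 3 excludes such a meeting. Two cases remain.

*Case 1: $\gamma_i$ meets $P_j$, with $i\ne j$.* Some $y'\in P_j$ touches a vertex $y$ with $s_H(z_i,y)\le h$. By (S1), $I(y)\subseteq[b-h,b+h]$, so $I(y')\subseteq[b-h-\tau,b+h+\tau]$. Both $y'$ and $z_j$ lie on $P_j$. Whichever comes first, (S2) and (6) give $s_H(y',z_j)\le h+\tau+\delta$. By (S3), $s_H(z_i,z_j)\le L$.

*Case 2: the part of $P_i$ from $p_i$ to $z_i$ meets $\beta_j$, with $i\ne j$.* Let $y$ and $y'$ be touching vertices of these two paths. Then

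$$
d_H(z_i,z_j)\le\big(\phi(y)-\phi(z_i)\big)+\tau+\big(\phi(z_j)-\phi(y')\big)\le\phi(z_j)-\phi(z_i)+2\tau .
$$

Thus $s_H(z_i,z_j)\le I^+(z_j)-I^-(z_i)+2\tau\le2\delta+2\tau\le L$. This proves the claim.

Let $c_1$ be any of the vertices $z_p$. If some $z_p$ has span greater than $L$ from $c_1$, let it be $c_2$. Otherwise put $c_2=c_1$. By the claim, for every $p\in A$ there is $c\in\{c_1,c_2\}$ with $s_H(c,z_p)\le L$. Now (S3), (S2) and (6) give

$$
s_H(c,p)\le L+I^+(p)-I^+(z_p)\le L+\Delta+h.\qquad∎
$$

**The separator for images.** Apply Lemma 3 and choose a root in each band. Chop $W$ once more, taking $\phi(p)$ to be the distance from $p$ to the root within its band. This is a valid function, since every edge of $G[W]$ belongs to a band. Use width $1/4$ in the planar case and $1/6$ for the 8-neighborhood. Let $B$ be the set of all removed pixels.

Each component of $G-B$ satisfies the hypothesis of Lemma 4, and hence that of Lemma 1 with $N=2$. Together with Lemma 2, this gives the following values.

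| | bound on $g(B)$ | $R$ | $\pi=(1-R)/2$ |
|---|---|---|---|
| planar | $(9+4)\Lambda=13\Lambda$ | $\frac14+\frac49=\frac{25}{36}$ | $\frac{11}{72}>\frac17$ |
| 8-neighborhood | $(14+11+6)\Lambda=31\Lambda$ | $\frac16+\frac3{11}+\frac5{14}=\frac{184}{231}$ | $\frac{47}{462}>\frac1{10}$ |

#### A.5 Arbitrary Neighborhood Graphs

**Lemma 5** *For any $G$, one can compute in polynomial time a set $B$ with $g(B)\le3\ln(n+1)\,\Lambda$ such that each component of $G-B$ lies within span $2/3$ of one pixel.*

*Proof.* Start with $W=\mathcal P$ and $B=\emptyset$. While $W\neq\emptyset$, choose $r\in W$. Let $H$ be its component in $G[W]$, and use the intervals defined by $d_H(r,\cdot)$. Put

$$
D_t=\{p\in H:t\in I(p)\},\qquad E_t=\{p\in H:I^-(p)\le t\}.
$$

Let $\Lambda(t)$ be the sum of the terms of $\Lambda_W$ that involve a pixel of $E_t$. By (5),

$$
\int_{-\infty}^t g_W(D_s)\,ds\le\Lambda(t)\le\Lambda .
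$$

There is a $t\in(-a_r,\,-a_r+\frac23)$ with

$$
g_W(D_t)\le\tfrac32\ln(n+1)\,\big(\Lambda/n+\Lambda(t)\big).\tag{7}
$$

If $\Lambda=0$, this follows from the integral bound. Otherwise, suppose (7) fails throughout the range. Then the logarithm of $\Lambda/n+\int_{-\infty}^t g_W(D_s)\,ds$ increases by more than $\ln(n+1)$ over the range. This is impossible, since that quantity stays between $\Lambda/n$ and $\Lambda/n+\Lambda$. Both sides of (7) are step functions with $O(n)$ steps, so we can find $t$ by enumeration.

Add $D_t$ to $B$ and remove $E_t$ from $W$. Note that $r\in E_t$. A pixel $p\in E_t\setminus D_t$ has $I^+(p)<t$. It therefore has no neighbor in the new $W$, and $s_H(r,p)=I^+(p)+a_r<2/3$. This proves the assertion about components.

It also shows that every edge from $B$ to its complement is counted in $g_W(D_t)$ in the round when its end enters $B$. There are at most $n$ rounds, and each term of $\Lambda$ occurs in at most one of the chosen sums $\Lambda(t)$. Summing (7) gives $g(B)\le\frac32\ln(n+1)\cdot2\Lambda$. ∎

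#### A.6 Completing the Proof

In the three cases of the theorem, we have constructed $B$ with $g(B)\le\rho\Lambda$ such that Lemma 1 applies to every component of $G-B$ with $\pi\ge1/\kappa$. The values are

$$
(\kappa,\rho)=(7,13),\qquad(10,31),\qquad\big(3,\ 3\ln(n+1)\big),
$$

and in each case $C=\kappa+\rho$.

Let $\hat{\mathbf x}$ be as in the theorem, and let $A$ be a component of $G-B$. A double expansion on $A$ extends to one on $\mathcal P\setminus B$ by keeping the other labels. This changes only the terms of $f_A$. Local minimality and Lemma 1 give

$$
f_A(\hat{\mathbf x})\le(1-1/\kappa)f_A(\hat{\mathbf x})+\Lambda_A,
$$

so $f_A(\hat{\mathbf x})\le\kappa\Lambda_A$. Summing over the components and using (2),

$$
f(\hat{\mathbf x})\le(\rho+\kappa)\Lambda\le Cf(\mathbf x^*).
$$

For the running time, start from the all-background labeling $\mathbf 0$. In each round, apply to each component its best double expansion over all $\alpha$. By Lemma 1, after $j$ rounds the labeling $\mathbf x$ satisfies

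$$
f_{\mathcal P\setminus B}(\mathbf x)\le\kappa f(\mathbf x^*)+(1-1/\kappa)^j f(\mathbf 0).
$$

After $O(\log(2+f(\mathbf 0)))$ rounds the last term is below $1$. Since $\kappa$ and the costs are integers, $f_{\mathcal P\setminus B}(\mathbf x)\le\kappa f(\mathbf x^*)$. Inequality (2) completes the proof. ∎

### B Proof of Theorem 3.2

Minimum vertex cover in cubic graphs is APX-hard [2]. Components isomorphic to $K_4$ can be solved separately, and the rest can be properly 3-colored in polynomial time [16]. So let $Q$ be a cubic graph with a proper coloring $\chi$ by $\{1,2,3\}$.

Divide a grid into three rectangles, one per color, so that each two share a boundary segment. For each edge of $Q$, reserve two adjacent pixels across the segment between its two colors, one pixel for each endpoint. Keep these sites far from one another and from the ends of the segments.

For each vertex $v$, join its three reserved pixels by a rectilinear tree inside rectangle $\chi(v)$. Give all segments distinct, well-spaced coordinates, so that different trees meet only in isolated transversal crossings. Let the trees reach the boundaries of the rectangles only at their reserved pixels. A grid of polynomial size suffices.

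At each crossing, use local coordinates with the crossing at $(0,0)$. Replace pixel $(1,0)$ of the horizontal line by $(1,1)$, and replace pixel $(0,0)$ of the vertical line by $(1,0)$. The trees become disjoint sets $Z_v$, each connected in the 8-neighborhood. When $\chi(v)\ne\chi(v')$, the sets $Z_v$ and $Z_{v'}$ are adjacent exactly if $vv'$ is an edge of $Q$.

Let $M$ be larger than $2|V(Q)|+2$, and let $0<\eta<1$. A pixel of $Z_v$ has cost $0$ for label $\chi(v)$ and cost $1/|Z_v|$ for background. Every other pixel has cost $0$ for background. All remaining unary costs are $M$. Edges within a set $Z_v$ have weight $M$, and all other edges have positive weights with sum $\eta$.

In a labeling of energy below $M$, each $Z_v$ is entirely background or entirely $\chi(v)$, and all other pixels are background. A labeling of this form is feasible exactly when the vertices with background sets form a vertex cover of $Q$. Its energy exceeds the size of that cover by at most $\eta$. Taking $\eta$ small, an approximation within every fixed factor $1+\varepsilon$ for (1) would give the same for cubic vertex cover. ∎

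## References

[1] V. L. Alev and L. C. Lau. Approximating unique games using low diameter graph decomposition. In *APPROX*, 2017.

[2] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

[3] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[4] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23, 2001.

[5] C. Chekuri and A. Ene. Submodular cost allocation problem and applications. In *ICALP*, 2011.

[6] J. Davies. String graphs are quasi-isometric to planar graphs. Preprint, 2025.

[7] J. Davies, P. Rzążewski, J. Spalding-Jamieson, and B. Walczak. Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792, 2026.

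[8] K. Fujiwara and P. Papasoglu. Asymptotic dimension of planes and planar graphs. *Transactions of the American Mathematical Society*, 374, 2021.

[9] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25, 1996.

[10] L. Gorelick, Z. Li, and O. Veksler. Double expansion for multilabel segmentation with shape prior. In *BMVC*, 2017.

[11] A. Gupta and K. Talwar. Approximating unique games. In *SODA*, 2006.

[12] P. Hell, M. Mastrolilli, M. Nevisi, and A. Rafiey. Approximability and inapproximability of minimum cost homomorphism. arXiv:2612.17749, 2026.

[13] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[14] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

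[15] J. R. Lee. Separators in region intersection graphs. In *ITCS*, 2017.

[16] L. Lovász. Three short proofs in graph theory. *Journal of Combinatorial Theory, Series B*, 19, 1975.

[17] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003. Chapter 5.

[18] B. F. Mezei, M. Wrochna, and S. Živný. PTAS for sparse general-valued CSPs. In *LICS*, 2021. Full version arXiv:2012.12607.

[19] M. Mirzakhani and J. Vondrák. Sperner's colorings, hypergraph labeling problems and fair division. In *SODA*, 2015.

[20] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.
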